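# The Price of Nonrandom Signs in $\ell^1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $d\times n$ matrix, $d<n$, and choose a support at random. We may ask that $\ell^1$ minimization recover a vector with *random* signs on this support, or that it recover *every* vector on it. These requirements correspond to facial and sectional neighborliness of the polytope spanned by the signed columns of $A$. We ask how far apart they can be when $A$ is arbitrary.

For a sequence of matrices, let $q_F$ and $p_S$ be the support densities up to which the two requirements hold with probability tending to one. For all real matrices we prove
$$q_F/2\ \le\ p_S\ \le\ q_F-q_F^2/2 .$$
The lower bound is attained for every $q_F\in(0,1)$. The upper bound gives the smallest possible gap $q_F-p_S$ to within a factor of two.

For complex vectors with random phases, no constant factor suffices. The exact worst case is the curve $(1-2p)\sin(\pi p/q)=(1-q)\pi p/q$, on which $p\sim(\sqrt6/\pi)\,q^{3/2}$ as $q\to0$. We find the corresponding curve for blocks of every size. We also show that both transitions are narrow for every real matrix of small coherence.

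Known results for random signs now yield results for all signs. For example, for the real spikes-and-sinusoids matrix and large $d$, $\ell^1$ minimization recovers every vector on most supports of size at most $.192d$.

**Key Words and Phrases:** Centrosymmetric Polytopes. Sectional Neighborliness. Facial Neighborliness. $\ell^1$ Minimization. Phase Transitions. Block Sparsity.

## 1 Introduction

Let $A$ be a real $d\times n$ matrix, $d<n$. Given $y=Ax_0$, we try to find $x_0$ by solving
$$(P_1)\qquad \min\|x\|_1\ \text{ subject to } y=Ax.$$
We say $x_0$ is *recovered* if it is the unique solution. A *pattern* $z\in\{0,\pm1\}^n$ is *good* if every $x_0$ with sign vector $z$ is recovered. A set $I\subset\{1,\dots,n\}$ is *good* if every $x_0$ supported in $I$ is recovered. Otherwise the pattern or set is *bad*.

These are the notions of *individual* and *local* equivalence of Donoho [8]. We omit his requirement that $x_0$ also be the sparsest solution, which is automatic when the columns are in general position and $x_0$ has fewer than $d/2$ nonzeros. Let $C$ be the cross-polytope and $P=AC$. A good pattern gives a face of $P$, and a good set gives a section of $P$ that is a cross-polytope. So the prevalence of good patterns measures *facial* neighborliness, and that of good sets measures *sectional* neighborliness.

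Donoho tabulated both for random projections, and interpreted the difference as the price of not having random signs. **How large, and how small, can this price be for an arbitrary matrix?** A set of size $k$ carries $2^k$ patterns and one bad pattern spoils it, so it is not evident that the price is bounded.

A random set of *density* $p$ contains each index independently with probability $p$. A random pattern of density $q$ has independent uniform signs on a random set of density $q$. Put
$$\epsilon_S(p)=\mathrm{Prob}\{\text{the set is bad}\},\qquad \epsilon_F(q)=\mathrm{Prob}\{\text{the pattern is bad}\}.$$
For a sequence of matrices define the thresholds
$$p_S=\sup\{p:\epsilon_S(p)\to0\},\qquad q_F=\sup\{q:\epsilon_F(q)\to0\}.$$
These are fractions of $n$, not of $d$. A threshold is *sharp* if the failure probability tends to $1$ at every larger density.

**Theorem 1** *For every real $d\times n$ matrix, $d<n$,*
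$$\epsilon_S(p)\le\epsilon_F(2p),\qquad 0\le p\le 1/2, \tag{1.1}$$
$$\epsilon_S(p)\ge\Big(\frac{p}{q(2-q)}-\frac12\Big)\,\epsilon_F(q),\qquad 0<p\le q<1. \tag{1.2}$$
*Hence every sequence of such matrices obeys*
$$q_F/2\le p_S\le q_F-q_F^2/2. \tag{1.3}$$

**Theorem 2** *Let $0<q<1$ and $q/2\le p\le q/(1+q)$. There is a sequence of real matrices with sharp thresholds $q_F=q$ and $p_S=p$.*

Thus the greatest price is exactly a factor of two. The least possible value of $q_F-p_S$, given $q_F=q$, lies between $q^2/2$ and $q^2/(1+q)$. We have not determined it exactly.

### 1.1 Corollaries

Let $\sigma_k$ be the fraction of $k$-sets that are bad, and $\varphi_k$ the fraction of patterns with $k$ nonzeros that are bad.

**Corollary 1.1** *For every real matrix and $2\le 2k\le l\le n$,*
$$\sigma_k\le2\varphi_l+2e^{-(l-2k)^2/(2l)}.$$

For columns in general position and $l<d/2$, we have $\varphi_l=1-f_{l-1}(P)/f_{l-1}(C)$, where $f_j$ counts $j$-faces [8, Theorem 3]. So a count of faces suffices to show that most sections spanned by $k$ columns are cross-polytopes.

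The next result removes the random signs from a theorem of Tropp [17] and of Candès and Plan [4]. The *coherence* of a matrix with unit columns $a_i$ is $\max_{i\ne j}|\langle a_i,a_j\rangle|$, and $\|A\|$ is the spectral norm.

**Corollary 1.2** *There is an absolute $c>0$ with this property. For real matrices with unit columns and coherence at most $c/\log n$, and for $k\le cn/(\|A\|^2\log n)$, we have $\sigma_k\to0$ as $n\to\infty$.*

For $A=[I\ F]$, with $F$ the real Fourier matrix, [8] obtains good sets of size $cd/\log d$ from [5]. Using a recent theorem on random signs [7], we get the following.

**Corollary 1.3** *Let $A=[I\ U]$, where $U$ is a $d\times d$ orthogonal matrix with entries $O(d^{-1/2})$, and let $d\to\infty$. Then $\sigma_k\to0$ if $k\le.192d$, and $\sigma_k\to1$ if $k\ge.35d$. For unitary $U$ with the same bound on its entries, and complex vectors, $\sigma_k\to0$ if $k\le d/8$.*

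### 1.2 Other Notions of Sign

Now let each entry $x_i$ lie in $\mathbf R^b$, put $\|x\|_1=\sum|x_i|$ with $|\cdot|$ the Euclidean norm, and let $A$ be any real-linear map with nonzero kernel. Complex vectors have $b=2$. The sign of a nonzero entry is $x_i/|x_i|$, and a random sign $Z$ is uniform on the unit sphere. All our definitions carry over.

For $b\ge2$ and $0<t\le1/2$, let $m_b(t)$ be the mean of $\langle Z,e\rangle$ over the cap of probability $t$ centered at a unit vector $e$. Put $m_1\equiv1$. For example,
$$m_2(t)=\frac{\sin\pi t}{\pi t},\qquad m_3(t)=1-t.$$
For $0<q\le1$, let $\psi_b(q)$ be the root $p\in(0,q/2]$ of
$$(1-2p)\,m_b(p/q)=1-q. \tag{1.4}$$
The root exists and is unique, because the left side decreases continuously and strictly from $1$ to at most $1-q$. Put $\psi_b(0)=0$.

**Theorem 3** *For every $b$, every $A$, and $0\le p<\psi_b(q)$,*
$$\epsilon_S(p)\le\frac{\epsilon_F(q)}{m_b(1/2)\,(\psi_b(q)-p)}. \tag{1.5}$$
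*Hence every sequence obeys $p_S\ge\psi_b(q_F)$. For each $q\in(0,1)$ there is a sequence of real matrices which, acting on vectors with entries in $\mathbf R^b$, has sharp thresholds $q_F=q$ and $p_S=\psi_b(q)$.*

We have $\psi_1(q)=q/2$. For fixed $b\ge2$, $1-m_b(t)$ has order $t^{2/(b-1)}$, so $\psi_b(q)$ has order $q^{(b+1)/2}$ as $q\to0$. In particular $\psi_2(q)\sim(\sqrt6/\pi)q^{3/2}$. A price bounded by a constant factor is therefore special to the real case.

Finally, the breakdown points of [8] depend on a tolerated failure probability $\epsilon$. For incoherent real matrices this dependence is slight. Put
$$\mu=\max\{\|h\|_\infty: Ah=0,\ \|h\|_1=1\}.$$
For unit columns, taking the inner product of $Ah=0$ with $a_i$ shows that $\mu$ is at most the coherence.

**Theorem 4** *Let $b=1$ and $0<\epsilon<1/2$. The densities $r$ with $\epsilon\le\epsilon_F(r)\le1-\epsilon$ form an interval of length at most $10\sqrt{\mu/\epsilon}$. The same holds for $\epsilon_S$.*

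### 1.3 Earlier Work

The closest result we know is the derandomization theorem of Candès, Li, Ma and Wright [3, Theorem 2.3], stated for robust principal component analysis. It passes from random signs at density $2p$ to density $p$ with *one* choice of signs, fixed before the support is drawn. Inequality (1.1) covers all choices at once, with the same factor and no loss in probability.

For Gaussian matrices, the two thresholds have been studied separately [9, 15]. We do not claim to improve the best bounds special to that ensemble. Chen, Zhang, Ji, Dong and Liu [6] proved recovery of all vectors on a random support of proportional size, for randomly subsampled bounded unitary matrices. Their constant depends on the bound on the entries. Section 7 gives an explicit constant that does not, and covers deterministic matrices as well.

Our replacement of one coordinate at a time follows the proof of the contraction principle [12, 13], and in Section 3.1 it resembles the shifting used for shattered sets [1]. The exchange argument of Section 3.2 is in the spirit of the sampling lemma [11]. Theorem 4 is analogous to the threshold theorem for binary linear codes [16].

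### 1.4 Contents

Section 2 recalls the null space criteria. Section 3 proves Theorem 1, and Section 4 proves the inequalities of Theorem 3. Section 5 constructs the matrices for Theorems 2 and 3. Section 6 proves Theorem 4, and Section 7 derives the corollaries. Section 8 interprets the results for error correction.

## 2 Preliminaries

Write $K=\ker A$. For a pattern $z$ and a set $I$, put
$$D_z(h)=\sum_{z_i\ne0}\langle z_i,h_i\rangle-\sum_{z_i=0}|h_i|,\qquad D_I(h)=\|h_I\|_1-\|h_{I^c}\|_1 .$$
The following facts are standard; see [10, Chapter 4] and [3].

**Lemma 2.1**

*[a] If $D_z<0$ on $K\setminus\{0\}$, then $z$ is good. For $b=1$ the converse holds. For any $b$, if $z$ is good then $D_z\le0$ on $K$.*

*[b] $I$ is good if and only if $D_I<0$ on $K\setminus\{0\}$.*

*[c] A good pattern stays good when entries are replaced by zero.*

**Proof.** If $x_0$ has pattern $z$, the convex function $t\mapsto\|x_0-th\|_1$ has right derivative $-D_z(h)$ at $0$. When $b=1$ it is affine for small $t\ge0$. This gives [a].

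If $z$ is supported in $I$ then $D_z\le D_I$, which gives one direction of [b]. Conversely, for $h\in K\setminus\{0\}$ the distinct vectors $h_I$ and $-h_{I^c}$ have the same image, so recovery of $h_I$ forces $D_I(h)<0$.

For [c], let $x_0'$ come from $x_0$ by zeroing some entries. If $\|x_0'-h\|_1\le\|x_0'\|_1$, then $\|x_0-h\|_1\le\|x_0'\|_1+\|x_0-x_0'\|_1=\|x_0\|_1$. So if $x_0'$ is not recovered, neither is $x_0$. □

It follows that $\epsilon_S$, $\epsilon_F$, $\sigma_k$ and $\varphi_k$ are nondecreasing. For $b=1$ we also note that
$$D_z(h)=\|h\|_1-2\sum_{i:\,z_ih_i\le0}|h_i|. \tag{2.1}$$

## 3 The Real Case

### 3.1 The Greatest Price

Consider words of length $n$ in the symbols $0,+,-,*$. Call a word bad if some substitution of signs for its stars gives a bad pattern. Let $\beta_j$ be the probability that a word with independent letters is bad, when

- the first $j$ letters are $*$ with probability $p$, and otherwise $0$;
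- the remaining letters are $+$ or $-$ with probability $p$ each, and otherwise $0$.

Then $\beta_0=\epsilon_F(2p)$. By Lemma 2.1[c], $\beta_n=\epsilon_S(p)$.

To compare $\beta_j$ with $\beta_{j-1}$, condition on every letter but the $j$-th. There are three cases.

1. The letter $0$ makes the word bad. Then every letter does, by Lemma 2.1[c], and both conditional probabilities are $1$.
2. The letter $*$ makes the word bad and $0$ does not. Then at least one of $+,-$ makes it bad. The conditional probability is $p$ for $\beta_j$, and at least $p$ for $\beta_{j-1}$.
3. Neither $0$ nor $*$ makes the word bad. The conditional probability for $\beta_j$ is $0$.

Hence $\beta_j\le\beta_{j-1}$ for all $j$, which proves (1.1). □

The argument used only Lemma 2.1[c]. It applies to any decoder whose successful patterns are closed under zeroing entries.

### 3.2 The Least Price

A null vector that defeats a random pattern, if chosen suitably, has a definite share of its mass on coordinates where the random sign works against it. An opponent who chooses the signs can use that mass.

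Since $D_z$ is concave and positively homogeneous,
$$\Gamma_z=\{h\in K:D_z(h)\ge0\}$$
is a closed convex cone. It is nonzero exactly when $z$ is bad. For $v\in\mathbf R^n$, let $h(z,v)$ be the point of $\Gamma_z$ nearest to $v$ in the Euclidean norm.

**Lemma 3.1 (Exchange).** *Fix $v$ and all entries of $z$ but the $i$-th. Let $h^0,h^+,h^-$ be the values of $h(z,v)$ for $z_i=0,1,-1$. Then $h^0_i>0$ if and only if $h^-_i>0$, and in that case $h^0=h^-$. Likewise $h^0_i<0$ if and only if $h^+_i<0$, and in that case $h^0=h^+$.*

**Proof.** On the open halfspace $h_i>0$, the functions $D_z$ for $z_i=0$ and $z_i=-1$ agree, and so do the two cones. If the nearest point of one cone lies in this halfspace, it locally minimizes the distance to $v$ in the other cone. By convexity it is the nearest point of the other cone too. The second assertion is symmetric. □

**Proof of (1.2).** Let $z$ be a random pattern of density $q$, with support $I$, and let $v$ be an independent standard Gaussian vector. Put $h=h(z,v)$ and $u=h/\|h\|_1$, with $u=0$ if $h=0$. Let $\beta=\mathrm{Prob}\{h\ne0\}$.

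If $z$ is bad, choose a nonzero $g\in\Gamma_z$. Then $h\ne0$ whenever $\langle v,g\rangle>0$. So $\beta\ge\epsilon_F(q)/2$.

Let $\alpha_i=E(|u_i|\mid z_i=0)$. By Lemma 3.1,
$$E\big(|u_i|1_{\{z_iu_i<0\}}\big)=\frac q2\,\alpha_i,\qquad\text{while}\qquad E\big(|u_i|1_{\{z_i=0\}}\big)=(1-q)\alpha_i .$$
Since $D_z(u)\ge0$, taking expectations in (2.1) gives $(2-q)\sum_i\alpha_i\le\beta$. Therefore
$$E\|u_I\|_1=\beta-(1-q)\sum_i\alpha_i\ge\frac{\beta}{2-q}.$$

Form $J$ by keeping each member of $I$ independently with probability $p/q$. Then $J$ has density $p$, and
$$E\|u_J\|_1\ge\frac{\beta p}{q(2-q)}.$$
On the other hand, Lemma 2.1[b] gives $\|u_J\|_1\le\frac12 1_{\{h\ne0\}}+\frac12 1_{\{J\text{ bad}\}}$. Hence
$$\epsilon_S(p)\ge\beta\Big(\frac{2p}{q(2-q)}-1\Big).$$
This proves (1.2) when its coefficient is positive. Otherwise there is nothing to prove. □

**Proof of (1.3).** The lower bound follows from (1.1).

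For the upper bound, suppose $q_F<1$ and $p>q_F-q_F^2/2$. Choose $q\in(q_F,1)$ with $q-q^2/2<p$, and apply (1.2) with $\min(p,q)$ in place of $p$. The coefficient is positive and $\epsilon_F(q)\not\to0$, so $\epsilon_S(p)\not\to0$.

If $q_F=1$ we need $p_S\le1/2$. Since $K\ne\{0\}$, a set and its complement cannot both be good, so $\epsilon_S(1/2)\ge1/2$. □

## 4 Phases and Blocks

For $b\ge2$, case 2 of Section 3.1 breaks down, because the bad signs at a coordinate may have arbitrarily small probability. We compare expected margins instead.

Fix $q$, and put $p_*=\psi_b(q)$ and $\lambda=m_b(p_*/q)$. Equation (1.4) can be written
$$p_*\lambda+1-q=(1-p_*)\lambda. \tag{4.1}$$
Define two random functions on $\mathbf R^b$. Let $\xi(t)$ be $\lambda|t|$ with probability $p_*$, and otherwise $-\lambda|t|$. Let $\zeta(t)=\langle w,t\rangle-1_{\{w=0\}}|t|$, where $w$ is a random sign with probability $q$, and otherwise $0$.

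**Lemma 4.1 (Comparison).** *Let $H$ be a nonempty compact set, and let $g:H\to\mathbf R$ and $t:H\to\mathbf R^b$ be continuous. Then*
$$E\max_{h\in H}\big[g(h)+\xi(t(h))\big]\le E\max_{h\in H}\big[g(h)+\zeta(t(h))\big].$$

**Proof.** Let $h^1$ maximize $g+\lambda|t|$, and let $h^0$ maximize $g-\lambda|t|$. Write $g^j=g(h^j)$ and $t^j=t(h^j)$. Choose a unit vector $e$ with $\langle e,t^1\rangle=|t^1|$.

Let $\Omega$ be the event that $w$ is nonzero and lies in the cap of probability $p_*/q$ centered at $e$. For $b=1$ this means $w=e$. Then $\Omega$ has probability $p_*$ and $E(w1_\Omega)=p_*\lambda e$. Since $Ew=0$, we also have $E(w1_{\Omega^c})=-p_*\lambda e$.

Bound the maximum on the right from below by using $h^1$ on $\Omega$ and $h^0$ off $\Omega$. Its expectation is at least
$$p_*\big(g^1+\lambda|t^1|\big)+(1-p_*)g^0-p_*\lambda\langle e,t^0\rangle-(1-q)|t^0|.$$
By (4.1) this is at least $p_*(g^1+\lambda|t^1|)+(1-p_*)(g^0-\lambda|t^0|)$, which is the left side. □

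**Proof of (1.5).** Take $H=\{h\in K:\|h\|_1\le1\}$, and independent copies $\xi_i,\zeta_i$ of $\xi,\zeta$. In $E\max_H\sum_i\xi_i(h_i)$, replace $\xi_i$ by $\zeta_i$ one index at a time, applying Lemma 4.1 conditionally on the other terms. We get
$$\lambda\,E\max_H D_J\le E\max_H D_z,$$
where $J$ has density $p_*$ and $z$ has density $q$. The maximum on the right is at most $1$, and is $0$ when $z$ is good. So
$$\lambda\,E\max_H D_J\le\epsilon_F(q). \tag{4.2}$$

Generate $J$ from a set $I$ of density $p$ by adding each remaining index with probability $s=(p_*-p)/(1-p)$. If $I$ is bad, choose $h\in K$, depending only on $I$, with $\|h\|_1=1$ and $\|h_{I^c}\|_1\le1/2$. Then
$$E(D_J(h)\mid I)=1-2(1-s)\|h_{I^c}\|_1\ge s.$$
Since $0\in H$, $\max_HD_J$ is always nonnegative. Hence $E\max_HD_J\ge s\,\epsilon_S(p)$. Combine this with (4.2), $s\ge p_*-p$, and $\lambda\ge m_b(1/2)$. □

If $0<p<\psi_b(q_F)$, continuity in (1.4) gives $q<q_F$ with $p<\psi_b(q)$. Then (1.5) shows $\epsilon_S(p)\to0$. Thus $p_S\ge\psi_b(q_F)$.

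## 5 Extremal Matrices

### 5.1 A Construction

Let $B$ be a real $L\times N$ matrix and put $R=LN$. Split a vector with $n=L+RN$ entries as $(u,v^1,\dots,v^R)$, where $u$ has $L$ entries and each $v^l$ has $N$. Define
$$A(u,v^1,\dots,v^R)=(u-RBv^1,\ v^2-v^1,\ \dots,\ v^R-v^{R-1}).$$
The kernel consists of the vectors
$$h(g)=(Bg,\ g/R,\ \dots,\ g/R),\qquad g\in(\mathbf R^b)^N.$$

We let $L\to\infty$. In this section, statements hold with probability tending to one, and $o(1)$ is uniform in $g$.

Draw a pattern $z$ of density $r$, with support $I$. Let $z'$ and $I'$ be their parts in the first $L$ coordinates. Each $g_j$ is repeated on a group of $R$ coordinates. In every group, the proportion of nonzeros of $z$ is within $L^{-1/4}$ of $r$, and the mean of the entries has norm at most $L^{-1/4}$. Indeed, by Chebyshev's inequality this fails with probability at most $2N\sqrt L/R\to0$. Therefore
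$$D_z(h(g))=D_{z'}(Bg)-(1-r+o(1))\|g\|_1, \tag{5.1}$$
$$D_I(h(g))=D_{I'}(Bg)-(1-2r+o(1))\|g\|_1. \tag{5.2}$$
Dropping the negative terms in the definitions of $D_{z'}$ and $D_{I'}$ gives
$$D_{z'}(Bg)\le\max_j\Big|\sum_iB_{ij}z'_i\Big|\,\|g\|_1,\qquad D_{I'}(Bg)\le\max_j\sum_{i\in I'}|B_{ij}|\,\|g\|_1. \tag{5.3}$$

### 5.2 Attaining the Greatest Price

Fix $q\in(0,1)$. Put $p=\psi_b(q)$, $\lambda=m_b(p/q)$ and $\ell=\lfloor pL\rfloor$, so that $(1-2p)\lambda=1-q$. Give $B$ one column $(1-2p)1_T/\ell$ for each $\ell$-subset $T$ of $\{1,\dots,L\}$.

*Sets are good for $r<p$.* Every column has $\ell^1$ norm $1-2p<1-2r$. Apply (5.2) and (5.3).

*Sets are bad for $r>p$.* Now $I'$ contains an $\ell$-set $T$. Let $g$ be a unit vector in position $T$ and zero elsewhere. Then $D_I(h(g))=2(r-p)+o(1)>0$.

*Patterns are good for $r<q$.* Write the cap of probability $p/q$ centered at $e$ as $\{\langle Z,e\rangle\ge\tau\}$, with $\tau=1$ if $b=1$. We have $\tau\ge0$ and $E(\langle Z,e\rangle-\tau)_+=(p/q)(\lambda-\tau)$. For every $T$ and every unit vector $e$,
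$$\sum_{i\in T}\langle z'_i,e\rangle\le\ell\tau+\sum_{i=1}^L(\langle z'_i,e\rangle-\tau)_+=\ell\tau+L\Big(\frac{rp}q(\lambda-\tau)+o(1)\Big)\le\ell(\lambda+o(1)).$$
The law of large numbers is uniform in $e$ here, because the summands are $1$-Lipschitz functions on a compact sphere. So the first maximum in (5.3) is at most $(1-2p)\lambda+o(1)=1-q+o(1)$. Since $1-q<1-r$, (5.1) is negative for all $g\ne0$.

*Patterns are bad for $r>q$.* Fix $e$. The cap just described contains $(rp/q+o(1))L>\ell$ of the $z'_i$. Let $T$ index the first $\ell$ of them. Their mean is $\lambda e+o(1)$. Let $g$ be $e$ in position $T$ and zero elsewhere. Then $D_z(h(g))=r-q+o(1)>0$.

This completes the proof of Theorem 3. □

### 5.3 Proof of Theorem 2

Let $b=1$ and $c=(1-q)/q$. Give $B$ one column $cw/L$ for each $w\in\{0,\pm1\}^L$.

Both maxima in (5.3) equal $c|I'|/L=cr+o(1)$, and both bounds are attained when $g$ selects the column $w=z'$. By (5.1), patterns are good if $cr<1-r$ and bad if $cr>1-r$. By (5.2), sets are good if $cr<1-2r$ and bad if $cr>1-2r$. This sequence therefore has sharp thresholds
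$$(q_F,p_S)=\big(q,\ q/(1+q)\big).$$

Now let $q/2\le p\le q/(1+q)$. Section 5.2 supplies a sequence with sharp thresholds $(2p,p)$. Form block diagonal matrices from the two sequences. A pattern or set is good exactly when both of its parts are, so each threshold is the smaller of the two. The result is $(q,p)$. □

### 5.4 Discussion

In these examples $\mu\le\max(1/R,\max_{ij}|B_{ij}|)\to0$, so no single coordinate is responsible for their behavior.

They have $d/n\to1$, but the greatest price occurs at every ratio $\delta\in(0,1)$. For $b=1$ or $2$, let $q_G(\delta)$ be the value of $q_F$ for real or complex Gaussian matrices with $d/n\to\delta$. Adjoin a much larger Gaussian diagonal block to the matrix of Section 5.2 with $q=q_G(\delta)$. The resulting sequence has $d/n\to\delta$ and $q_F=q_G(\delta)$. The smaller block forces $p_S\le\psi_b(q_G(\delta))$, and Theorem 3 gives equality.

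The one range left undecided by Theorems 1 and 2 is $q/(1+q)<p\le q-q^2/2$.

## 6 Width of the Transitions

We prove Theorem 4, first for patterns. Put $c(s,t)=|t|1_{\{st\le0\}}$, which is continuous in $t$, and
$$W(z)=\min\Big\{\sum_ic(z_i,h_i):\ h\in K,\ \|h\|_1=1\Big\}.$$
By (2.1), $z$ is bad exactly when $W(z)\le1/2$. Fix a minimizer $h(z)$ for each $z$, and let $w(r)=EW(z)$ at density $r$.

*The variance is small.* Let $W^{(i)}$ be the value after $z_i$ is resampled. Using $h(z)$ as a candidate shows $W^{(i)}-W\le|h_i(z)|$. The Efron–Stein inequality [2, Theorem 3.1] gives
$$\mathrm{Var}\,W\le\sum_iE(W^{(i)}-W)_+^2\le E\|h(z)\|_2^2\le\mu. \tag{6.1}$$

*The mean decreases steadily.* Let $W_i^0,W_i^+,W_i^-$ be the values with $z_i$ set to $0,1,-1$. Differentiating the product measure, as in Russo's formula [14], gives
$$-w'(r)=\sum_iE\Big(W_i^0-\frac{W_i^++W_i^-}2\Big).$$
Both $W_i^+$ and $W_i^-$ are at most $W_i^0$. Setting $z_i$ to a sign agreeing with $h_i(z)$ removes the $i$-th term from the cost of $h(z)$, so
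$$\min(W_i^+,W_i^-)\le W-c(z_i,h_i(z))\le W_i^0-c(z_i,h_i(z)).$$
Summing over $i$,
$$-w'(r)\ge w(r)/2. \tag{6.2}$$

Let $r_1<r_2$ lie in the interval of the theorem, and put $\eta=\sqrt{\mu/\epsilon}$. We may assume $\eta\le1/10$. By (6.1) and Chebyshev's inequality, $w(r_1)\le\frac12+\eta$ and $w(r_2)\ge\frac12-\eta\ge\frac25$. By (6.2),
$$2\eta\ge w(r_1)-w(r_2)\ge(r_2-r_1)/5,$$
as required.

For sets, use $W(I)=\min\{\|h_{I^c}\|_1:h\in K,\ \|h\|_1=1\}$. Again $I$ is bad exactly when $W\le1/2$, and (6.1) holds for the same reason. Adding $i$ to $I$ removes the $i$-th term from the cost of a minimizer, so $-w'\ge w$. The conclusion follows as before. □

For fixed $\epsilon$, the order $\sqrt\mu$ cannot be improved. If $K$ is spanned by $(1,\dots,1)$, then $\mu=1/n$ and $I$ is bad exactly when $|I|\ge n/2$.

Nor can small $\mu$ be replaced by high neighborliness. Let $K$ be spanned by a vector with one entry $.3$ and $m$ entries $.7/m$. Every set of size less than $2m/7$ is good, yet $\epsilon_S(p)\to p$ throughout $2/7<p<5/7$.

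## 7 Corollaries

With $X$ binomial $(n,r)$, we have $\epsilon_S(r)=E\sigma_X$ and $\epsilon_F(r)=E\varphi_X$. By monotonicity, the thresholds are therefore the same for supports of fixed size when $n\to\infty$.

**Proof of Corollary 1.1.** A binomial variable with integer mean $k$ has median $k$. So
$$\sigma_k\le2\epsilon_S(k/n)\le2\epsilon_F(2k/n)\le2\varphi_l+2\,\mathrm{Prob}\{X>l\},$$
where $X$ is binomial $(n,2k/n)$. Chernoff's bound gives $\mathrm{Prob}\{X>l\}\le e^{-(l-2k)^2/(2l)}$. □

For Corollary 1.2 we use the following known result.

**Theorem 7.1** ([17]; [4, proof of Theorem 1.3]) *There is an absolute $c_0>0$ such that, for real matrices with unit columns and coherence at most $c_0/\log n$, and for $l\le c_0n/(\|A\|^2\log n)$, we have $\varphi_l\to0$ as $n\to\infty$.*

Take $c=c_0/4$. Along a subsequence with $k\to\infty$, apply Corollary 1.1 with $l=4k$. Along a subsequence with $k$ bounded, all $k$-sets are eventually good, because $k\mu<1/2$. This proves Corollary 1.2.

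For Corollary 1.3 we use a theorem of Chen, Zhang, Ji, Dong and Liu. Here $q_G$ is the Gaussian threshold of Section 5.4.

**Theorem 7.2** [7, Theorem 1] *Consider real or complex matrices of full row rank, with $d/n\to\delta\in(0,1)$. Suppose the orthoprojector $\Pi$ onto the row space obeys*
$$\max_j\big\|\Pi e_j-\tfrac dn e_j\big\|_4=O(n^{-1/4}). \tag{7.1}$$
*If $k/n\to q\in(0,1)$, then $\varphi_k\to0$ for $q<q_G(\delta)$, and $\varphi_k\to1$ for $q>q_G(\delta)$.*

Condition (7.1) holds for equiangular tight frames and, with high probability, for randomly subsampled bounded unitary matrices [7].

**Corollary 7.3** *Under the hypotheses of Theorem 7.2, let $k/n\to p$. If $p<\psi_b(q_G(\delta))$, then $\sigma_k\to0$; here $b=1$ in the real case and $b=2$ in the complex case. In the real case, if $p>q_G(\delta)-q_G(\delta)^2/2$, then $\sigma_k\to1$.*

**Proof.** The first assertion follows from Theorem 3.

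For the second, choose $q\in(q_G(\delta),1)$ and $p'<p$ with $q-q^2/2<p'\le q$. By (1.2), $\epsilon_S(p')$ stays bounded away from zero. For $h\in K$ we have $\frac dnh=-(\Pi-\frac dn\mathrm{Id})h$, so (7.1) gives $\mu=O(n^{-1/4})$. Theorem 4 now shows that $\epsilon_S\to1$ at every density above $p'$. □

For $A=[I\ U]$ we have $\Pi=A^*A/2$, and the bound on the entries of $U$ gives (7.1). From [7, Table I], $q_G(1/2)=.1928\ldots$ in the real case and $.2289\ldots$ in the complex case. In the real case the two bounds of Corollary 7.3 are $.0964\ldots$ and $.1742\ldots$. In the complex case, at $p=1/16$ and $q=.2289$, the left side of (1.4) is $.7715\ldots$ and the right side is $.7711$. So $\psi_2(q_G(1/2))>1/16$. Since $n=2d$, Corollary 1.3 follows.

Table 1 gives the real bounds as fractions of $d$. The last row shows the lower bounds reported in [8] for random projections alone.

**Table 1:** Bounds on $p_S/\delta$ for real matrices obeying (7.1).

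| | $\delta=.1$ | $\delta=.25$ | $\delta=.5$ | $\delta=.75$ | $\delta=.9$ |
|---|---|---|---|---|---|
| Upper bound | .188 | .259 | .349 | .427 | .472 |
| Lower bound | .094 | .133 | .192 | .266 | .339 |
| Lower bound in [8] | .10 | .14 | .19 | .24 | .29 |

## 8 Malicious Errors at Random Sites

Regard a real kernel $K$ as a code. The receiver gets a codeword plus an error vector, and returns the codeword nearest in the $\ell^1$ norm. This succeeds exactly when $(P_1)$ recovers the error vector.

Section 8 of [8] considers errors that are wholly malicious, and errors whose sites and signs are random. Between these lies a third channel: the sites are random, and an opponent who sees them then chooses the values. The failure probability on this channel is $\epsilon_S$.

By (1.1), such an opponent is never worse than twice the density of random-sign errors, whatever the code. For instance, $q_G(3/4)=.4002\ldots$ [7]. So real codes of rate $1/4$ obeying (7.1) correct, with probability tending to one, every error vector on $.2n$ random sites.

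At the extreme, the two bounds in (1.3) meet: $q_F=1$ if and only if $p_S=1/2$.

**Corollary 8.1** *For a sequence of nonzero real linear codes with $\ell^1$ decoding, the following are equivalent:*

- *For every fixed density below $1$, errors with random sites and signs are corrected with probability tending to one.*
- *For every fixed density below $1/2$, all errors on a random set of sites are corrected with probability tending to one.*
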